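# LINEAR CONVERGENCE OF INEXACT PROXIMAL QUASI-NEWTON ALGORITHMS WITH AN ANALYTIC SMOOTH PART AND ARBITRARY CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f+\psi$ on $\mathbb R^n$, where $f$ is convex and real analytic, $\psi$ is any proper closed convex function, and the solution set is nonempty and bounded. The algorithm is the proximal quasi-Newton method with Armijo backtracking and Powell's damped BFGS update. Any damped update in the convex Broyden class that stays away from DFP may be used instead. Each subproblem is solved only until its residue has dropped by a fixed factor. We prove that the objective values converge R-linearly. The Hessian of $f$ may be singular to any order. No growth condition, strict complementarity, or bound on the quasi-Newton matrices is assumed.

For polynomial $f$, the rate per outer iteration depends only on the dimension, the degree, and the parameters of the algorithm, although our bound deteriorates doubly exponentially with the dimension. For exactly solved subproblems we also prove an $O(1/k^2)$ bound with no explicit dependence on the dimension.

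**Keywords.** Convex programming, inexact proximal point algorithm, quasi-Newton method, Broyden class, singular Hessian matrix.

## 1. Introduction.

We study the problem

$$(\mathcal P)\qquad \text{minimize } \varphi(x)=f(x)+\psi(x)\ \text{ over } x\in\mathbb R^n,$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $C^2$, and $\psi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. For instance, $\psi$ may be the indicator function of a closed convex set. Throughout, the solution set $\bar X$ is nonempty and bounded, and $\varphi^*$ is the optimal value. For a symmetric matrix $A$ we write $A[v]=\langle v,Av\rangle$.

The proximal point algorithm (PPA) repeatedly minimizes $\varphi(x)+\frac1{2c}|x-x^k|^2$. Rockafellar's analysis [19] requires these subproblems to be solved with increasing accuracy. Zhu [24] showed that the objective values converge linearly if the *residue* of each subproblem, its value minus its minimum, is reduced by a fixed factor. His scheme includes a safeguarding step, and his hypothesis is the growth condition

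$$\operatorname{dist}(x,\bar X)\le\alpha|w|^r\quad\text{for all small } w\in\partial\varphi(x),\qquad r\ge1.\tag{1.1}$$

One of his aims was a linear rate for functions with singular Hessian matrices.

Condition (1.1) cannot serve that aim when $\psi=0$, because it then forces a unique minimizer with a nonsingular Hessian (cf. [17]). Indeed, if $\bar X$ is not a point, let $\bar x$ be an endpoint of a diameter of $\bar X$, and let $v$ be the outward unit vector along it. If $\bar X=\{\bar x\}$ and the Hessian there is singular, let $v$ be a unit null vector. In both cases $\nabla f(\bar x+tv)=o(t)$, while $\operatorname{dist}(\bar x+tv,\bar X)=t$ for $t>0$. A fixed proximal term is also too rigid. For $\varphi(x)=x^4$, a step that does not increase the regularized objective lowers $\varphi$ by at most $32c\,x^6$, so convergence is sublinear.

We therefore keep Zhu's stopping criterion, linearize $f$, and let a standard quasi-Newton update choose the proximal term. The subproblem becomes the minimization of

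$$\tilde\varphi_k(x)=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\psi(x)+\tfrac12B_k[x-x^k].\tag{1.2}$$

Methods of this form are well known [13, 21], and fixed relative accuracy has been studied for them by Bonettini et al. [2] and by Lee and Wright [12]. These analyses assume uniform bounds on $B_k$, and their linear rates rest on an error bound or a form of strong convexity. Wang, Fadili and Ochs [23] obtain rates for regularized quasi-Newton methods under the Kurdyka–Łojasiewicz property.

More is known when $\psi=0$ and the search direction is exact. Global convergence on convex functions is due to Powell [15] for BFGS, and to Byrd, Nocedal and Yuan [5] for the convex Broyden class without DFP. Ding et al. [7] give sublinear complexity bounds for BFGS. Linear rates without strong convexity are known for strongly self-concordant functions [10], whose Hessians are nonsingular. They are also known for $|Ax-b|^q$, with $Ax=b$ solvable and an exact initial Hessian [11], where the iterates stay on a line. Gradient descent with suitable long steps is nearly linear under fourth-order growth [6]. Cutting-plane methods have a linear rate on general convex problems of fixed dimension [14]. Our question is whether the usual secant updates already achieve such a rate.

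We prove that they do whenever $f$ satisfies the curvature condition (2.4) below. This condition does not involve $\psi$, and every real analytic convex function satisfies it. In Section 2 we state the algorithm and extract two inequalities from it. In Section 3 we prove that, under (2.4), *any* variable metric method obeying these inequalities has R-linearly convergent values, however it chooses its directions. This is what accommodates constraints, inexact subproblems and the Broyden class together. In Section 4 we verify (2.4) for analytic and other singular functions. In Section 5 we prove the $O(1/k^2)$ bound for exact subproblems.

All rates count outer iterations, that is, gradients of $f$. The subproblems need no further evaluation of $f$, but their cost depends on $\psi$ and $B_k$, and we do not bound it.

## 2. Inexact Proximal Quasi-Newton Algorithms.

Denote the outer residue, the decrease, and the inner residue by

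$$\varepsilon_k=\varphi_k-\varphi^*,\qquad d_k=\varphi_k-\varphi_{k+1},\qquad \Delta_k=\tilde\varphi_k(x^k)-\min\tilde\varphi_k,$$

where $\varphi_k=\varphi(x^k)$. We have $\Delta_k>0$ unless $x^k\in\bar X$. The following algorithm combines the criterion of [24, 12], the line search of [21], and the damping of [16].

**Inexact Proximal Quasi-Newton Algorithm.** Fix $\eta\in[0,1)$, $\theta,\tau\in(0,1)$ and $\omega\in[\frac15,1)$. Take $x^0\in\operatorname{dom}\psi$ and any $B_0\succ0$. While $x^k\notin\bar X$, do the following.

*Step 1.* Find any $\tilde x^k$ with

$$\tilde\varphi_k(\tilde x^k)-\min\tilde\varphi_k\le\eta\Delta_k.\tag{2.1}$$

Put $v^k=\tilde x^k-x^k$ and $\delta_k=\psi(x^k)-\psi(\tilde x^k)-\langle\nabla f(x^k),v^k\rangle$.

*Step 2.* Set $x^{k+1}=x^k+\alpha_kv^k$, where $\alpha_k$ is the largest of $1,\theta,\theta^2,\dots$ for which

$$\varphi(x^k+\alpha_kv^k)\le\varphi_k-\tau\alpha_k\delta_k.\tag{2.2}$$

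*Step 3.* Let $s^k=x^{k+1}-x^k$, $y^k=\nabla f(x^{k+1})-\nabla f(x^k)$ and $\sigma_k=\langle y^k,s^k\rangle$. Omitting the index $k$, put $\hat y=y$ if $\sigma\ge B[s]/5$. Otherwise let $\hat y$ be the convex combination of $y$ and $Bs$ with $\langle\hat y,s\rangle=B[s]/5$. Choose any $\omega_k\in[0,\omega]$ and set

$$B_{k+1}=B-\frac{Bss^\top B}{B[s]}+\frac{\hat y\hat y^\top}{\langle\hat y,s\rangle}+\omega_kB[s]\,ww^\top,\qquad w=\frac{\hat y}{\langle\hat y,s\rangle}-\frac{Bs}{B[s]}.\tag{2.3}$$

The choice $\omega_k=0$ is the damped BFGS update. The excluded value $\omega_k=1$ would give DFP. All the matrices are positive definite.

The level set $\Omega_0=\{\varphi\le\varphi_0\}$ is compact [18, Theorem 8.7]. Fix a closed ball $\Omega$ whose interior contains $x+(x'-x)/\theta$ for all $x,x'\in\Omega_0$. Choose $L$ and $R$ with

$$\nabla^2f(x)\preceq LB_0,\qquad B_0[x-x']\le R^2\qquad\text{for all }x,x'\in\Omega.$$

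In Sections 2, 3 and 5 we assume the **curvature condition**: for some $K\ge1$,

$$\nabla^2f(x)[u-x]\le K\langle\nabla f(u)-\nabla f(x),u-x\rangle\qquad\text{for all }x,u\in\Omega.\tag{2.4}$$

It bounds the curvature at one end of a segment by the mean curvature on that segment, and it allows the Hessian to vanish. Write

$$D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle,\qquad Q=64K^2.$$

**Lemma 1** (consequences of the curvature condition).

(i) *Let $x,x+v\in\Omega$ and $I(t)=\langle\nabla f(x+tv)-\nabla f(x),v\rangle$. Then $I(t)/t^K$ is nonincreasing on $(0,1]$.*

(ii) *If $D(\cdot,x)\le h$ at three points $u,u',w\in\Omega$, then $\nabla^2f(w)[u-u']\le Qh$.*

*Proof.* Condition (2.4) for the pair $x+tv$, $x$ gives $tI'(t)\le KI(t)$, which proves (i).

For (ii), let $g(t)=D(w+t(u-w),x)$ and $J=\int_0^1g''$. Applying (2.4) toward each end of the segment gives

$$tg''(t)\le K\int_0^tg'',\qquad (1-t)g''(t)\le K\int_t^1g''.$$

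Hence $g''\le KJ$. The points within $1/(4K)$ of $\{0,1\}$ therefore contribute at most $J/2$ to $J$, and

$$2h\ge g(0)+g(1)-2g(\tfrac12)=\int_0^1\min\{t,1-t\}\,g''(t)\,dt\ge\frac J{8K}.$$

Thus $\nabla^2f(w)[u-w]=g''(0)\le16K^2h$. The same holds for $u'$, and the triangle inequality completes the proof. $\square$

Define

$$a_k(u)=\frac{\langle B_ks^k,x^k-u\rangle}{\sqrt{B_k[s^k]}},\qquad b_k(u)=\frac{\langle y^k,x^{k+1}-u\rangle}{\sqrt{\sigma_k}}.$$

If $\sigma_k=0$, then $y^k=0$, and quotients by $\sigma_k$ are read as zero. Let $\bar H_k$ be the mean of $\nabla^2f$ on $[x^k,x^{k+1}]$. Since $y^k=\bar H_ks^k$, the Cauchy–Schwarz inequality gives

$$y^k(y^k)^\top/\sigma_k\preceq\bar H_k\preceq LB_0.\tag{2.5}$$

By Lemma 1(ii) and the convexity of $D(\cdot,x)$, it follows that

$$b_k(u)^2\le Q\max\{D(x^k,x),\,D(x^{k+1},x),\,D(u,x)\}\qquad(u,x\in\Omega).\tag{2.6}$$

**Proposition 2** (dissipation and descent). *The line search terminates. Put*

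$$C_0=\frac{28}{\tau(1-\omega)},\qquad \beta_0=\min\Big\{\frac15,\frac{\theta^K(1-\tau)}2\Big\},\qquad\beta=\tau(1-\eta)\beta_0.$$

*Then every iteration satisfies*

$$B_{k+1}[x^{k+1}-u]\le B_k[x^k-u]+C_0\big(b_k(u)^2+d_k\big)\quad\text{for all }u\in\mathbb R^n,\tag{2.7}$$

$$d_k\det B_{k+1}\ge\beta\Delta_k\det B_k.\tag{2.8}$$

*Moreover, $\frac{1-\omega}2a_k(u)^2$ may be subtracted from the right side of (2.7).*

*Proof.* We omit the index $k$ where possible. By (2.1),

$$\delta\ge(1-\eta)\Delta+\tfrac12B[v].\tag{2.9}$$

Convexity of $\psi$ gives $\varphi(x+tv)\le\varphi(x)-t\delta+D(x+tv,x)$ for $0\le t\le1$, so the line search terminates. Also $B[s]\le2\alpha^2\delta\le2d/\tau$.

Let $r=\langle\hat y,s\rangle/B[s]=\max\{\frac15,\sigma/B[s]\}$. The BFGS determinant formula and $\omega_k\ge0$ give $\det B_{k+1}\ge r\det B$.

Suppose $\alpha<1$, and let $I(t)=\langle\nabla f(x+tv)-\nabla f(x),v\rangle$. The step $\alpha/\theta$ was rejected, and $D(x+tv,x)\le tI(t)$. Hence $I(\alpha/\theta)>(1-\tau)\delta$. The rejected point lies in $\Omega$, so Lemma 1(i) gives

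$$\sigma=\alpha I(\alpha)\ge\alpha\theta^K(1-\tau)\delta.$$

Thus $\alpha r\ge\beta_0$, and this also holds when $\alpha=1$. Together with $d\ge\tau\alpha(1-\eta)\Delta$, it proves (2.8).

Next put $a=a_k(u)$, $b=b_k(u)$, $a'=a+\sqrt{B[s]}$ and $\hat b=\langle\hat y,x^{k+1}-u\rangle/\sqrt{\langle\hat y,s\rangle}$. The matrix $B-Bss^\top B/B[s]$ annihilates $s$, so

$$B_{k+1}[x^{k+1}-u]=B[x^k-u]-a^2+\hat b^2+\omega_k(\hat b/\sqrt r-a')^2.\tag{2.10}$$

Write $\hat y=(1-\kappa/5)y+(\kappa/5)Bs$, with $\kappa=0$ in the undamped case. Since $\sigma\ge0$, we have $\kappa\in[0,1]$, and $r=1/5$ whenever $\kappa>0$. Therefore $\hat b=b'+\kappa a'/\sqrt5$ with $|b'|\le|b|$. The last two terms in (2.10) form the squared norm of

$$a'\big(\kappa/\sqrt5,\ -\sqrt{\omega_k}(1-\kappa)\big)+b'\big(1,\ \sqrt{\omega_k/r}\big).$$

This norm is at most $\sqrt\omega|a|+\sqrt{B[s]}+\sqrt6|b|$. By Young's inequality its square is at most

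$$\frac{1+\omega}2a^2+\frac{14}{1-\omega}\big(B[s]+b^2\big).$$

Substituting $B[s]\le2d/\tau$ proves the remaining assertions. $\square$

## 3. Rate of Convergence.

In this section $\{x^k\}\subset\Omega_0$ and $\{B_k\succ0\}$ are **any** sequences satisfying (2.7) and (2.8) with constants $C_0\ge1$ and $\beta\in(0,1]$. They stop if a solution is reached. Put

$$S=2(1+C_0L)\max\{R^2,\varepsilon_0\},\qquad C_1=4C_0^2Q^2.$$

**Lemma 3** (residues and determinants). *For $u\in\operatorname{dom}\psi$ and $0<t\le1$,*

$$\varphi_k-\varphi(u)+D(u,x^k)\le\frac{\Delta_k}t+\frac t2B_k[x^k-u].\tag{3.1}$$

*In particular,*

$$F:=\varphi_k-\varphi(u)\ge2\Delta_k>0\quad\Longrightarrow\quad B_k[x^k-u]\ge\frac{F^2}{2\Delta_k}.\tag{3.2}$$

*Furthermore,*

$$\Delta_k\ge\frac{\varepsilon_k^2}{(k+1)S},\tag{3.3}$$

$$\prod_{k<N}\frac{\beta\Delta_k}{d_k}\le\frac{\det B_N}{\det B_0}\le\min\big\{(1+C_0L)^N,\ e^N(1+C_0L)^n\big\}.\tag{3.4}$$

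*Proof.* Inequality (3.1) follows from $\tilde\varphi_k(x^k+t(u-x^k))\ge\varphi_k-\Delta_k$ and the convexity of $\psi$. Taking $t=2\Delta_k/F$ gives (3.2).

Letting $u$ tend to infinity along rays in (2.7) gives $B_{k+1}\preceq B_k+C_0y^k(y^k)^\top/\sigma_k$. By (2.5), $B_k\preceq(1+C_0Lk)B_0$. If $\varepsilon_k\ge2\Delta_k>0$, then (3.3) follows from (3.2) with $u\in\bar X$. Otherwise it follows from $S\ge2\varepsilon_k$.

The first inequality in (3.4) is (2.8). For the second, note that $B_0^{-1/2}B_NB_0^{-1/2}\preceq I+E$, where $E\succeq0$ has rank at most $\min\{n,N\}$ and trace at most $C_0LN$. The arithmetic–geometric mean inequality bounds $\det(I+E)$ by both $(1+C_0L)^N$ and $(1+C_0LN/n)^n$. The latter is at most $e^N(1+C_0L)^n$. $\square$

The determinant argument in (3.4) goes back to Powell [15]. It shows that $d_k$ is at least a fixed fraction of $\Delta_k$ on average. Under (1.1), Zhu's inner and outer residues are comparable [24, Lemma 3], which yields his rate. Here $\Delta_k$ may be far smaller than $\varepsilon_k$, because $B_k$ retains curvature from earlier iterations. We must show that this obsolete information is discarded quickly enough. For that purpose we read (2.7) as a contractive linear system.

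Put $\varphi_{-1}=\varphi_0+R^2$, and define the affine maps

$$z_k(u)=B_k^{1/2}(x^k-u),\qquad \xi_{-1}(u)=z_0(u),\qquad \xi_l(u)=\sqrt{C_0}\,\big(b_l(u),\sqrt{d_l}\big)\quad(l\ge0).$$

Sums over $l<k$ will start at $l=-1$, and $\|\cdot\|$ denotes the operator norm.

**Lemma 4** (contractive representation). *There are matrices $P_{kl}$, independent of $u$, such that*

$$z_k(u)=\sum_{l<k}P_{kl}\xi_l(u),\qquad\sum_{l<k}P_{kl}P_{kl}^\top\preceq I.\tag{3.5}$$

*For $i<j$ there is an $n\times n$ matrix $U=U_{ji}$ with*

$$P_{jl}=UP_{il}\quad(l<i),\qquad UU^\top+\sum_{i\le l<j}P_{jl}P_{jl}^\top\preceq I.\tag{3.6}$$

*Finally,*

$$|\xi_l(x^j)|^2\le C_1\big(\varphi_l-\varphi_j+(j-l)\Delta_j\big)\qquad(-1\le l<j).\tag{3.7}$$

*Proof.* Inequality (2.7) says that $|z_{k+1}|\le|(z_k,\xi_k)|$. Regard these affine maps of $u$ as linear maps of $(u,t)\in\mathbb R^{n+1}$, restricted to $t=1$. By scaling and continuity the inequality holds for all $(u,t)$. Hence $(z_k,\xi_k)\mapsto z_{k+1}$ is a well-defined linear contraction on the range of $(z_k,\xi_k)$. Extend it by zero on the orthogonal complement. (This is Douglas's factorization [8].) We obtain

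$$z_{k+1}=U_kz_k+P_{k+1,k}\xi_k,\qquad U_kU_k^\top+P_{k+1,k}P_{k+1,k}^\top\preceq I.$$

With $P_{0,-1}=I$ and $U_{ji}=U_{j-1}\cdots U_i$, induction gives (3.5) and (3.6).

For $l=-1$, (3.7) follows from the definition of $R$. For $l\ge0$, let $E=\varphi_l-\varphi_j$, and let $h=\max_{l\le k\le j}D(x^k,x^j)$ be attained at $k=i$. Sum (2.7) with $u=x^i$ from $i$ to $j-1$. By (2.6),

$$B_j[x^j-x^i]\le C_0\big((j-l)Qh+E\big).$$

Now apply (3.1) at $x^j$, with $u=x^i$ and $1/t=C_0Q(j-l)$. It gives

$$h\le E+C_0Q(j-l)\Delta_j+\tfrac12h+\tfrac12E.$$

Hence $h\le3E+2C_0Q(j-l)\Delta_j$. Since $|\xi_l(x^j)|^2\le C_0(Qh+E)$ by (2.6), we obtain (3.7). $\square$

**Lemma 5** (loss of determinant under a contraction). *Let $A\succeq I$, $\|U\|\le1$ and $A'=UAU^\top+I-UU^\top$. Then $A'\succeq I$, and for every $o\ne0$,*

$$\frac{\det A'}{\det A}\le\min\Big\{1,\ 3\,\frac{|Uo|^2+A^{-1}[o]}{|o|^2}\Big\}.$$

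*Proof.* We have $A'=I+U(A-I)U^\top\succeq I$. Put $X=I-U^\top U$ and $V=I-A^{-1}$, so that $0\preceq X,V\preceq I$. Then

$$\det A'=\det\big(I+U^\top U(A-I)\big)=\det(I-XV)\det A.$$

The eigenvalues of $XV$ are the squared singular values of $X^{1/2}V^{1/2}$, and they lie in $[0,1]$. Hence $\det(I-XV)\le1$. For $|o|=1$ we also have

$$\det(I-XV)\le1-\|X^{1/2}V^{1/2}\|^2\le2(1-\|XV\|)\le2(1-\langle Xo,Vo\rangle).$$

Finally,

$$1-\langle Xo,Vo\rangle=|Uo|^2+A^{-1}[o]-\langle U^\top Uo,A^{-1}o\rangle\le\tfrac32\big(|Uo|^2+A^{-1}[o]\big).\qquad\square$$

We now fix the constants

$$\rho=e^2/\beta,\qquad T=4(n+6)5^n,\qquad C_2=4C_1\rho T,$$

$$W=(192\,C_2\rho T^3)^2,\qquad C_3=24\,C_2\rho TW^5.$$

For an integer time scale $m\ge2\rho$, put

$$M=Tm,\qquad\Gamma_k=\frac{m\Delta_k}\rho\ge2\Delta_k,\qquad \pi_k=M^{-1/2}\sum_{l<k}e^{-(k-l)/M}\|P_{kl}\|.\tag{3.8}$$

The number $\pi_k$ measures how much the system remembers of inputs whose age is about $M$. We shall choose $m$ so that it is small on average. None of $\rho,T,C_2,W,C_3$ depends on $m$.

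The next lemma is the main estimate. If a small inner residue is followed by a large decrease, then (3.2) shows that $z_i(x^j)$ is long, whereas $z_j(x^j)=0$. Lemma 5 converts this into a loss of determinant, and a potential function bounds the total loss. Log-determinant potentials of $B_k$ appear in [20]. Ours is built from two auxiliary matrices, which record the age of the stored inputs and the decrease achieved since they arrived.

**Lemma 6** (total recovery from small inner residues). *Let $k_0<\dots<k_p$, $p\ge1$, be indices of nonoptimal iterates, at least $m$ apart. Put $F_\nu=\varphi_{k_\nu}-\varphi_{k_{\nu+1}}$, and suppose that*

$$\max\{\Gamma_{k_\nu},\Gamma_{k_{\nu+1}}\}\le F_\nu\qquad(0\le\nu<p).\tag{3.9}$$

*Then*

$$\sum_{\nu<p}\log\frac{F_\nu}{\Gamma_{k_\nu}}\le2\cdot5^n\Big(\frac12\log\frac S{\Gamma_{k_p}}+(n+4)\frac{k_p+1}M+2C_3\sum_{\nu\le p}\pi_{k_\nu}^2\Big).\tag{3.10}$$

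*Proof.* At each index $i=k_\nu$ we construct matrices $Y,Z$ satisfying

$$\begin{aligned}&Y\succeq I,&&Y\succeq\sum_{l<i}e^{(i-l)/M}P_{il}P_{il}^\top,\\ &Z\succeq(T\Gamma_i)^2Y,&&Z\succeq\sum_{l<i}(\varphi_l-\varphi_i)^2P_{il}P_{il}^\top.\end{aligned}\tag{3.11}$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Y^{-1/2}ZY^{-1/2}$, and define

$$\Psi(Y,Z)=\log\det Y+\sum_{r=1}^n5^{-r}\log\mu_r.$$

At $k_0$ take $Y=e^{(k_0+1)/M}I$ and $Z=(TS)^2Y$. These satisfy (3.11), by (3.5) and because $\Gamma_{k_0}\le S$ and $\varphi_{-1}-\varphi^*\le S$.

*First, we define the update.* Let $i=k_\nu$, $j=k_{\nu+1}$ and $F=F_\nu$, and put

$$U=U_{ji},\qquad q=e^{(j-i)/M},\qquad G=(TF)^2,\qquad\chi=F/\Gamma_i\ge1.$$

Obtain $\hat Z$ from $Z$ by replacing each $\mu_r$ by $\hat\mu_r=\max\{\mu_r,G\}$ in the spectral decomposition of $Y^{-1/2}ZY^{-1/2}$. Then $\hat Z\succeq Z$ and $\hat Z\succeq GY$. Set

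$$Y'=UYU^\top+I-UU^\top,\qquad Z'=U\hat ZU^\top+G(I-UU^\top).$$

The pair at index $j$ is

$$Y^+=qY',\qquad Z^+=q(1+3/T)Z'.$$

We have $Z'\succeq GY'\succeq GI$. With (3.6) and $\Gamma_j\le F$, this gives the first three inequalities of (3.11) at $j$. For the fourth, use $(t+F)^2\le(1+1/T)t^2+(1+T)F^2$ to obtain

$$\sum_{l<j}(\varphi_l-\varphi_j)^2P_{jl}P_{jl}^\top\preceq(1+1/T)UZU^\top+(1+T)F^2I\preceq(1+3/T)Z'.$$

*Second, we claim that*

$$\log\frac{\det\hat Z}{\det Z'}\ge\log\chi-3\log q-C_3(\pi_i^2+\pi_j^2).\tag{3.12}$$

In proving this, all affine maps are evaluated at $u=x^j$. Define

$$w_l=\max\big\{(\varphi_l-\varphi_i)/F,\ e^{(i-l)/(2M)}\big\}\quad(l<i),\qquad w_l=1\quad(i\le l<j).$$

Since $\Gamma_j\le F$, we have

$$(j-l)\Delta_j\le\rho TF\,\frac{j-l}M\le\rho TF(2w_l+\log q).$$

Also $\varphi_l-\varphi_j\le2Fw_l$. Hence (3.7) gives

$$|\xi_l|^2\le C_2qFw_l\qquad(l<j).\tag{3.13}$$

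The matrix $A=\hat Z/G$ satisfies $A\succeq I$ and, by (3.11),

$$A\succeq\tfrac12(Z/G+Y)\succeq\frac1{2T^2}\sum_{l<i}w_l^2P_{il}P_{il}^\top.\tag{3.14}$$

Call $l$ *old* if $w_l>W$, and *young* otherwise. Every old index is smaller than $i$. Put

$$o=\sum_{l\text{ old}}P_{il}\xi_l.$$

For old $l$ we have $1/w_l\le W^{-1/2}e^{-(i-l)/(4M)}$. Since $A^{-1}[o]=\max_{v\ne0}\langle v,o\rangle^2/A[v]$, the Cauchy–Schwarz inequality with (3.13) and (3.14) yields

$$A^{-1}[o]\le2T^2\sum_{l\text{ old}}\frac{|\xi_l|^2}{w_l^2}\le8T^2C_2qFMW^{-1/2}.$$

For young $l$ we have $e^{(i-l)/M}\le W^2$ and $|\xi_l|^2\le C_2qFW$. Since $z_j=0$,

$$z_i-o=\sum_{l<i,\ l\text{ young}}P_{il}\xi_l,\qquad Uo=-\sum_{l<j,\ l\text{ young}}P_{jl}\xi_l.$$

The definition of $\pi_k$ now gives

$$|z_i-o|^2\le C_2qFMW^5\pi_i^2,\qquad|Uo|^2\le C_2q^3FMW^5\pi_j^2.$$

Thus both $|z_i-o|^2$ and $|Uo|^2+A^{-1}[o]$ are at most

$$\Xi=C_2q^3FM\big(8T^2W^{-1/2}+W^5(\pi_i^2+\pi_j^2)\big).$$

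If $|z_i|^2\ge4\Xi$, then $|o|\ge|z_i|/2$, and Lemma 5 gives $\det Z'/\det\hat Z\le12\Xi/|z_i|^2$. Otherwise this bound holds because the ratio is at most 1. By (3.2), $|z_i|^2\ge F^2/(2\Delta_i)$. Using $M\Delta_i=\rho T\Gamma_i$ and the definitions of $W$ and $C_3$, we obtain

$$\frac{\det Z'}{\det\hat Z}\le\frac{q^3}\chi\big(1+C_3(\pi_i^2+\pi_j^2)\big).$$

This proves (3.12).

*Third, we estimate the change of $\Psi$.* Let $r^*\in\{0,\dots,n\}$ be the number of $\mu_r$ that exceed $G$. Passing from $Z$ to $\hat Z$ changes only the eigenvalues with $r>r^*$. By (3.11), each grows by a factor of at most $\chi^2$. Since $\sum_{r>r^*}5^{-r}\le5^{-r^*}/4$,

$$\Psi(Y,\hat Z)-\Psi(Y,Z)\le\tfrac12\,5^{-r^*}\log\chi.\tag{3.15}$$

Let $\mu'_r$ be the ordered eigenvalues belonging to $(Y',Z')$. We have

$$Z'-GY'=U(\hat Z-GY)U^\top,$$

and $(Y')^{-1/2}UY^{1/2}$ is a contraction. Congruence by a contraction does not increase any ordered eigenvalue of a positive semidefinite matrix. Hence $G\le\mu_r'\le\hat\mu_r$, with equality throughout when $r>r^*$. Also $\det Y'\le\det Y$ by Lemma 5. All terms on the right side of

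$$\log\frac{\det\hat Z}{\det Z'}=\log\frac{\det Y}{\det Y'}+\sum_{r\le r^*}\log\frac{\hat\mu_r}{\mu_r'}$$

are therefore nonnegative, and each has weight at least $5^{-r^*}$ in $\Psi$. Consequently

$$\Psi(Y',Z')-\Psi(Y,\hat Z)\le-5^{-r^*}\log\frac{\det\hat Z}{\det Z'}.\tag{3.16}$$

Passing to $(Y^+,Z^+)$ adds at most $n\log q+1/T$, and $1/T\le\log q$ because $j-i\ge m$. Combining this with (3.12), (3.15) and (3.16) gives

$$\Psi(Y^+,Z^+)-\Psi(Y,Z)\le-\tfrac12\,5^{-n}\log\chi+(n+4)\frac{j-i}M+C_3(\pi_i^2+\pi_j^2).$$

Sum over $\nu$. By (3.11) and $\Gamma_{k_p}\le S$, the initial value of $\Psi$ exceeds the final one by at most $n(k_0+1)/M+\frac12\log(S/\Gamma_{k_p})$. This yields (3.10). $\square$

**Theorem 7** (linear rate for dissipative variable metric methods). *Assume that $\bar X$ is nonempty and bounded and that (2.4) holds. Let $\{x^k\}\subset\Omega_0$ and $\{B_k\succ0\}$ satisfy (2.7) and (2.8). There is a number $M_*$, depending only on $n$, $K$, $C_0$ and $\beta$, such that every iterate satisfies*

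$$\varphi(x^k)-\varphi^*\le M_*S\,e^{-k/M_*}.\tag{3.17}$$

*Proof.* Put $J=\lceil3nC_3T\rceil$, and consider the scales $m_\nu=4^\nu\lceil2\rho\rceil$, $1\le\nu\le J$. Let $k^*>m_J$ be an index with $\varepsilon_{k^*}>0$, and set

$$N=k^*-m_J,\qquad H=\log(k^*S/\varepsilon_{k^*}).$$

Then $H\ge\max\{1,\log(1+C_0L)\}$. By (3.3),

$$\Delta_k\ge Se^{-2H}\qquad(k<k^*).\tag{3.18}$$

We shall bound $N$ by a constant multiple of $H$.

*Choice of the scale.* For $M=Tm_\nu$, consider the sequence $e_\nu=(M^{-1/2}e^{-h/M})_{h\ge1}$ in $\ell^2$. For two scales $M,M'$,

$$\langle e_\nu,e_{\nu'}\rangle\le\frac{\sqrt{MM'}}{M+M'}\le2^{-|\nu-\nu'|}.$$

Their Gram matrix thus has norm at most 3. Taking traces in (3.5) gives $\sum_{l<k}\|P_{kl}\|^2\le n$. Hence, for each $k$, the sum of $\pi_k^2$ over the $J$ scales is at most $3n$. We may therefore fix one of the scales, $m$, so that

$$\sum_{k<N}\pi_k^2\le\frac{3nN}J\le\frac N{C_3T}.\tag{3.19}$$

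Let $E_k=\varphi_k-\varphi_{k+m}$ for $0\le k<N$.

*An upper bound.* Fix a residue class modulo $m$. Call an index $k<N$ in this class *active* if $E_k>\Gamma_k$. If there are active indices, let $k_0$ be the first. Given $k_\nu$, let $k_{\nu+1}$ be the first active $k>k_\nu$ with $\Gamma_k\le\varphi_{k_\nu}-\varphi_k$. The selection ends at some $k_p$.

An active index $k$ that is passed over after $k_\nu$ satisfies

$$\varphi_{k_\nu}-\varphi_{k+m}\ge E_k\ge\frac{E_k}{\Gamma_k}\,(\varphi_{k_\nu}-\varphi_k).$$

Active indices are at least $m$ apart, so these inequalities can be chained, starting from $\varphi_{k_\nu}-\varphi_{k_\nu+m}=E_{k_\nu}$. For $\nu<p$ they give

$$\sum_{\substack{k_\nu\le k<k_{\nu+1}\\k\text{ active}}}\log\frac{E_k}{\Gamma_k}\le\log\frac{F_\nu}{\Gamma_{k_\nu}}.$$

In particular $\Gamma_{k_\nu}\le F_\nu$, so (3.9) holds. In the same way, the active indices $k\ge k_p$ contribute at most $\log(S/\Gamma_{k_p})\le2H$.

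Apply Lemma 6 in each class with $p\ge1$, and sum over the $m$ classes. Inactive indices contribute nonpositive terms. By (3.18), (3.19) and the choice of $T$,

$$\sum_{k<N}\log\frac{E_k}{\Gamma_k}\le2mH+2\cdot5^n\Big(mH+\frac{(n+6)N}T\Big)\le TmH+\frac N2.\tag{3.20}$$

*A lower bound.* The arithmetic–geometric mean inequality gives

$$\log\frac{E_k}{\Gamma_k}\ge\log\rho+\frac1m\sum_{h=0}^{m-1}\log\frac{d_{k+h}}{\Delta_k}.$$

For each such $h$, use (3.4), (3.18) and $d_k\le S$ to obtain

$$\begin{aligned}\sum_{k<N}\log\frac{d_{k+h}}{\Delta_k}&=\sum_{k<N+h}\log\frac{d_k}{\Delta_k}+\sum_{k<h}\log\frac{\Delta_{N+k}}{d_k}\\&\ge-(N+m)\log\frac e\beta-nH-2mH.\end{aligned}$$

Since $\rho=e^2/\beta$, it follows that

$$\sum_{k<N}\log\frac{E_k}{\Gamma_k}\ge N-m\log\frac e\beta-(n+2m)H.\tag{3.21}$$

Comparing (3.20) and (3.21) gives $k^*\le CH$, where

$$C=2n+2m_J\big(T+\log(e/\beta)+3\big).$$

Thus $\varepsilon_k\le kSe^{-k/C}$ for $k>m_J$. This also holds for $1\le k\le m_J$, because $S\ge2\varepsilon_0$ and $C\ge2m_J$. Since $k\le2Ce^{k/(2C)}$, we obtain (3.17) with $M_*=2C$. The case $k=0$ is immediate. $\square$

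**Corollary 8** (rate of the inexact algorithm). *If $\bar X$ is nonempty and bounded and (2.4) holds, then every run of the algorithm of Section 2 satisfies (3.17), with $M_*$ depending only on $n,K,\eta,\theta,\tau,\omega$. Its first $N$ iterations reject at most*

$$\frac{N\log(e/\beta_0)+n\log(1+C_0L)}{\log(1/\theta)}$$

*trial steps in total.*

*Proof.* Combine Proposition 2 and Theorem 7. The proof of Proposition 2 also shows that $\alpha_k\det B_{k+1}\ge\beta_0\det B_k$. Multiply these inequalities and use (3.4). $\square$

The function $\psi$, the initial matrix, and the scale of the problem enter (3.17) only through the prefactor $S$ and the ball on which (2.4) is required. With the other constants fixed, the proof gives $M_*\le2^{2^{O(n)}}$. This establishes the order of convergence but is not a practical estimate, and we do not know the best dependence on $n$.

Theorem 7 covers other step rules as well. Let $\psi=0$, keep the inexact direction (2.1), and use the undamped BFGS update with a Wolfe line search having constants $0<c_1<c_2<1$. Then (2.10) gives (2.7) with $C_0=1$. By (2.9), $\delta_k^2\ge2(1-\eta)\Delta_kB_k[v^k]$, and the two Wolfe inequalities give (2.8) with $\beta=c_1(1-c_2)(1-\eta)$.

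## 4. Applications to Problems with Singular Hessian Matrices.

We say that $f\in C^p$ has *type at most $p$* on $\Omega$ if, for every $x\in\Omega$ and $v\ne0$, one of the directional derivatives $\partial_v^jf(x)$, $2\le j\le p$, is nonzero. Comparing such convex functions with their Taylor polynomials along lines is an idea familiar from Bruna, Nagel and Wainger [4].

We use Markov's inequality [3] in the following form. If a polynomial of degree at most $\nu$ maps $[0,1]$ into an interval of length $h$, then its derivative is bounded in absolute value by $\nu^2h$ on $[0,1]$.

**Proposition 9** (functions satisfying the curvature condition). *Let $f$ be convex on $\mathbb R^n$ and let $\Omega$ be a closed ball. Then (2.4) holds in each of the following cases:*

(i) *$f$ is a polynomial of degree at most $p$, where $p\ge2$, with $K=(p-1)^2$;*

(ii) *$f(x)=\sum_i|\langle u_i,x\rangle-c_i|^p$ for a real $p\ge2$, with $K=2(p-1)$;*

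(iii) *$f\in C^p$ has type at most $p$ on $\Omega$, with some finite $K$;*

(iv) *$f$ is real analytic on $\mathbb R^n$, with some finite $K$.*

*Proof.* Let $I(t)=\langle\nabla f(x+t(u-x))-\nabla f(x),u-x\rangle$. This function is nondecreasing, $I(0)=0$, and (2.4) says that $I'(0)\le KI(1)$. Markov's inequality proves (i).

When required on the whole space, (2.4) is preserved by sums and affine substitutions. For (ii) it therefore suffices to treat $|t|^p$. By homogeneity, we need only show that the mean of $|t|^{p-2}$ on an interval with endpoint 1 is at least $1/(2(p-1))$. This holds because $|t|^{p-2}$ is nondecreasing in $|t|$ and has mean $1/(p-1)$ on $[0,1]$.

For (iii), let $P$ be the Taylor polynomial of $I$ at 0 of degree $p-1$, and let $h=|u-x|\le1$. By compactness and the equivalence of norms on polynomials of bounded degree, $\max_{[0,1]}|P|\ge ch^p$ with $c>0$ independent of $x$ and $u$. Also $\max_{[0,1]}|I-P|=o(h^p)$ uniformly. Hence there is $h_0>0$ such that $|I-P|\le I(1)/2$ on $[0,1]$ whenever $0<h\le h_0$. Markov's inequality then gives

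$$I'(0)=P'(0)\le2(p-1)^2I(1).$$

For $|u-x|\ge h_0$, the number $I(1)$ is positive, since $f$ is affine on no segment of $\Omega$. On this compact set of pairs, $I'(0)/I(1)$ is bounded by continuity.

For (iv), let $\mathcal L=\{v:\nabla^2f(x)v=0\text{ for all }x\}$. Neither side of (2.4) changes when $x$ or $u$ is shifted by an element of $\mathcal L$. Restricting $f$ to $\mathcal L^\perp$, we may assume $\mathcal L=\{0\}$. Suppose that $\partial_v^jf(x)=0$ for all $j\ge2$. By analyticity $f$ is affine on $x+\mathbb Rv$, and hence on all parallel lines [18, Theorem 8.8]. Thus $v\in\mathcal L$, so $v=0$. Compactness of $\Omega\times\{|v|=1\}$ now shows that $f$ has type at most some $p$ on $\Omega$, and (iii) applies. $\square$

**Corollary 10** (analytic smooth part). *Let $f$ be convex and real analytic on $\mathbb R^n$, and let $\psi$ be any proper lower semicontinuous convex function such that $\bar X$ is nonempty and bounded. For every $\eta\in[0,1)$, $x^0\in\operatorname{dom}\psi$ and $B_0\succ0$, the algorithm of Section 2 either stops at a solution, or $\varphi(x^k)\to\varphi^*$ R-linearly. If $f$ is strictly convex, the iterates also converge R-linearly. The same conclusions hold in cases (ii) and (iii) of Proposition 9. In cases (i) and (ii), $M_*$ depends only on $n$, $p$ and $\eta,\theta,\tau,\omega$.*

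*Proof.* Only the assertion about the iterates remains to be shown. For $\bar x\in\bar X$, the inclusion $-\nabla f(\bar x)\in\partial\psi(\bar x)$ gives

$$D(x,\bar x)\le\varphi(x)-\varphi^*.\tag{4.1}$$

Choose $h>0$ so that the ball of radius $h$ about $\bar x$ lies in $\Omega$. By strict convexity, $D(\cdot,\bar x)\ge c>0$ on its boundary. Integrating Lemma 1(i) along rays gives

$$D(x,\bar x)\ge c\min\{1,|x-\bar x|/h\}^{K+1}.$$

Now use (4.1) and (3.17). $\square$

For example, the corollary covers $\ell_p$ regression with $p\ge2$ and an $\ell_1$ penalty, for a design matrix of any rank. It also covers the minimization of a convex polynomial over any nonempty compact convex set.

The conclusion cannot be improved to superlinear convergence. For $f(x)=x^4$, $\psi=0$, $\eta=0$ and $\tau\le1/2$, a suitable $B_0$ produces the secant iterates $x^{k+1}=rx^k$, where $r^3+r^2=1$ (cf. [11]).

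## 5. A Dimension-Free Rate for Exact Subproblems.

When $\eta=0$, the negative term in Proposition 2 yields the order of the accelerated proximal gradient method [1], although the algorithm has no momentum step. For $\psi=0$, this order is known for an explicitly accelerated quasi-Newton method [9]. It is also reported in [22] for BFGS on functions $h(Ax)$ with quadratic growth in $Ax$.

**Theorem 11** (accelerated rate). *Assume that $\bar X$ is nonempty and bounded, that (2.4) holds, and that $\eta=0$. Put $\lambda=(1+C_0L)/\beta$. For every $\bar x\in\bar X$ and $N\ge1$, the iterates of the algorithm of Section 2 satisfy*

$$\varphi(x^N)-\varphi^*\le\frac{\lambda\big(2C_0B_0[x^0-\bar x]+\lambda C_1^2\varepsilon_0\big)}{N^2}.$$

*Proof.* Assume $\varepsilon_N>0$. Exactness means that $-\nabla f(x^k)-B_kv^k\in\partial\psi(\tilde x^k)$. Together with the convexity of $f$, this gives

$$\langle B_kv^k,u-x^k\rangle\ge\varphi_k-\varphi(u)-\Delta_k+\tfrac12B_k[v^k].$$

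Taking $u=x^k$ shows that $B_k[v^k]\le2\Delta_k$. Taking $u=\bar x$ then shows that

$$a_k(\bar x)^2\ge\frac{\max\{\varepsilon_k-\Delta_k,0\}^2}{2\Delta_k}\ge\frac{\varepsilon_k^2}{2\Delta_k}-\varepsilon_k.$$

By (2.6) and (4.1), $b_k(\bar x)^2\le Q\varepsilon_k$. Summing the strengthened form of (2.7), and using $d_k\le\varepsilon_k$ and $4/(1-\omega)\le C_0$, we obtain

$$\Sigma:=\sum_{k<N}\frac{\varepsilon_k^2}{\Delta_k}\le C_0B_0[x^0-\bar x]+C_1\sum_{k<N}\varepsilon_k.\tag{5.1}$$

Put $\zeta_k=\lambda d_k/\Delta_k$. By (3.4), all partial sums of $\log\zeta_k$ are nonnegative. Since $\varepsilon_k$ decreases, summation by parts gives $\sum_{k<N}\varepsilon_k\log\zeta_k\ge0$.

Apply $s+t\ge2+\log(st)$ with $s=\varepsilon_k/(C_1\Delta_k)$ and $t=\lambda C_1d_k/\varepsilon_k$. Multiplying by $C_1\varepsilon_k$ and summing gives

$$\Sigma+\lambda C_1^2\varepsilon_0\ge2C_1\sum_{k<N}\varepsilon_k.$$

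With (5.1), this yields $\Sigma\le2C_0B_0[x^0-\bar x]+\lambda C_1^2\varepsilon_0$.

Finally, $d_k/\varepsilon_k^2\le1/\varepsilon_{k+1}-1/\varepsilon_k$. Two applications of the arithmetic–geometric mean inequality therefore give

$$\frac\Sigma{\varepsilon_N}\ge\Big(\sum_{k<N}\frac{\varepsilon_k^2}{\Delta_k}\Big)\Big(\sum_{k<N}\frac{d_k}{\varepsilon_k^2}\Big)\ge N^2\Big(\prod_{k<N}\frac{d_k}{\Delta_k}\Big)^{1/N}\ge\frac{N^2}\lambda.\qquad\square$$

If $B_0$ dominates $\nabla^2f$ on $\Omega$, one may take $L=1$. In cases (i) and (ii) of Proposition 9, the constants $\lambda,C_0,C_1$ then depend only on $p$ and the parameters of the algorithm.
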